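# Contrastive Learning Discards One Latent Factor Below a Sharp Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Zimmermann et al. (2021) proved that InfoNCE recovers spherical latents up to an orthogonal map when the model matches the distribution of positive pairs. Their experiments suggest that recovery survives severe mismatch. We determine how far the theorem extends for isotropic positive pairs with a spectral gap, in high dimension $N$. Let $\lambda$ be the mean cosine of a positive pair, and let $\kappa$ be the von Mises–Fisher concentration with that mean. Recovery is exact up to the critical inverse temperature

$$\frac1{\tau_*}=\kappa\Big(1+\frac{c_*(\lambda)+o(1)}{\sqrt N}\Big),\qquad c_*(\lambda)=\frac1\lambda\sqrt{(1+\lambda^2)\log\frac1{1-\lambda^2}},$$

and fails at all lower temperatures. There, every near-optimal encoder asymptotically keeps $N-1$ latent coordinates and replaces the last one by a constant. The transition is discontinuous, and the true inverse is still a local minimizer when it occurs.

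## 1 Introduction

Contrastive methods such as InfoNCE (van den Oord et al., 2018) train an encoder to tell related observations from unrelated ones. Zimmermann et al. (2021) explained their success through identifiability. If the latents are uniform on a sphere and positive pairs follow a von Mises–Fisher (vMF) law, then the optimal encoder undoes the generator up to an orthogonal map.

Their proof needs the model to reproduce the true conditional exactly. For unit-norm embeddings, the inverse temperature must therefore equal the vMF concentration. Otherwise the embedding scale must be learned. In practice the temperature is often fixed and the conditional is unknown. Their experiments nevertheless show almost perfect recovery with a wrong conditional family, and with a concentration that is wrong by a factor of ten. This suggests that the matching assumption might be removable.

We show that it is not, and find its precise limit. The loss prefers embeddings on a sphere whose radius is set by the data. Normalization forces them onto a sphere whose radius is set by the temperature. If the second sphere is larger, the encoder can accept the wrong radius, or it can use a smaller sphere inside the larger one and lose a dimension. We prove that no measurable encoder does asymptotically better than the cheaper of these two options.

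Our contributions are:

- We construct a non-injective encoder that beats every orthogonal encoder once the inverse temperature is too large by a relative amount of order $N^{-1/2}$.
- We prove a matching lower bound on the loss of all encoders. It gives the critical temperature with its sharp constant, which depends on the pair distribution only through its mean cosine.
- We characterize all near-minimizers at all lower temperatures. Asymptotically, they lose exactly one latent direction.

## 2 Related Work

**Contrastive learning.** Wang & Isola (2020) split the limiting InfoNCE loss into alignment and uniformity. HaoChen et al. (2021) analyze representations through the spectrum of the positive-pair operator. Betser et al. (2026) bound alignment by the maximal correlation and the embedding mean. We use that bound with a spectral remainder. They control the mean by adding a regularizer, whereas we determine what happens to it under the unmodified loss. Zhao et al. (2026) expand the uniformity term to second order around the uniform law. The transition found here is not local, so such expansions do not detect it.

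Absorbing a low temperature into a constant offset is a known idea. Shi et al. (2026) use it for finite Gram matrices of unrestricted rank, where it costs nothing. We study its cost when the embedding and latent dimensions agree, as they do in Zimmermann et al.

**Nonlinear ICA.** Contrastive identifiability builds on nonlinear ICA with auxiliary variables (Hyvärinen et al., 2019). The theorem of Zimmermann et al. has been extended to ambiguous observations (Kirchhof et al., 2023), further losses and marginals (Matthes et al., 2023), and anisotropic conditionals (Rusak et al., 2024). These extensions use a model that can match the data.

The closest negative result is by Zaliaduonis et al. (2026). When positive pairs leave some coordinates fixed, they show that a small deformation of the identity lowers the loss. Our failure occurs even for isotropic vMF pairs with full support. We also locate its onset and describe the optimizers.

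## 3 Theory

Let $\mathcal Z=\mathbb S^{N-1}$, with uniform probability measure $\sigma$. Observations are $g(z)$ for an injective generator $g$, and the encoder $f$ takes values in $\mathbb S^{N-1}$. We optimize over all measurable maps $h=f\circ g:\mathcal Z\to\mathcal Z$, identified up to null sets. We call $h$ *orthogonal* if $h(z)=Oz$ with $O\in O(N)$.

Put $\beta=1/\tau$. As the number $M$ of negatives grows, the InfoNCE loss minus $\log M$ converges to (Wang & Isola, 2020)

$$\mathcal L(h)=-\beta\,\mathbb E\,h(z)^\top h(\tilde z)+\mathbb E_z\log\int\exp\big(\beta h(z)^\top h(z')\big)\,d\sigma(z').\tag{1}$$

We assume that the positive pair is *isotropic*, meaning that $(Oz,O\tilde z)$ has the same law as $(z,\tilde z)$ for every $O\in O(N)$. Both marginals are then uniform. The operator $P\phi(z)=\mathbb E[\phi(\tilde z)\mid z]$ multiplies spherical harmonics of degree $k$ by a number $\lambda_k$. We write $\lambda=\lambda_1=\mathbb E\,z^\top\tilde z$.

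**Assumption 1.** For a fixed $\gamma>0$, we have $\gamma\le\lambda\le1-\gamma$ and $\lambda_k\le\lambda-\gamma$ for all $k\ge2$.

For large $N$, it suffices that $t=z^\top\tilde z$ satisfies $\mathbb E[t(1-t)]\ge2\gamma$ (Appx. A.1). This covers vMF laws with concentration of order $N$, steps through a fixed acute angle, and their mixtures. No density is required.

Let $\omega_1$ be a coordinate of a uniform point on $\mathbb S^{n-1}$, and define

$$\ell_n(s)=\log\mathbb E\exp(s\omega_1),\qquad F_n(s)=\ell_n(s)-\lambda s,\qquad D_n=-\min_sF_n(s).$$

The function $F_n$ is strictly convex. Denote its minimizer by $\kappa_n$, and put $\kappa=\kappa_N$. For vMF data, $\kappa$ is the true concentration. Every orthogonal encoder has loss $F_N(\beta)$.

The argument has three steps. (1) We construct an encoder that gives up one factor. (2) We show that every encoder pays either for the wrong temperature or for that factor. (3) We compare the two costs and identify the optimizers. Proofs are in Appx. A.2 and A.3. Asymptotic statements refer to $N\to\infty$ under Assumption 1, and both $\beta$ and the pair law may depend on $N$.

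### 3.1 A non-injective encoder can beat the inverse

For a unit vector $v$, let $\Pi_v=\mathrm{Id}-vv^\top$ and $\omega(z)=\Pi_vz/|\Pi_vz|$. For $\beta\ge\kappa$, define

$$h_{\rm fold}(z)=\sqrt{1-\kappa/\beta}\;v+\sqrt{\kappa/\beta}\;\omega(z).$$

This encoder carries no information about $v^\top z$.

**Proposition 1** (The cost of folding). *For every $N\ge3$, every isotropic pair law with $0<\lambda<1$, and every $\beta\ge\kappa$,*

$$\mathcal L(h_{\rm fold})=\ell_{N-1}(\kappa)-\kappa\,\mathbb E\,\omega(z)^\top\omega(\tilde z)\le F_{N-1}(\kappa)+6\kappa/N^2.$$

*Under Assumption 1, the right side is $-D_{N-1}+o(1)$. Smooth encoders that are invariant under $z\mapsto z-2vv^\top z$ achieve losses arbitrarily close to $\mathcal L(h_{\rm fold})$.*

This loss does not depend on $\beta$, whereas $F_N(\beta)$ increases without bound for $\beta>\kappa$.

### 3.2 Every encoder pays for the temperature or for one factor

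Decompose the rescaled embedding into its constant, linear and higher harmonic parts:

$$H(z):=\sqrt\beta\,h(z)=m+y(z),\qquad y(z)=Az+e(z).$$

We write $\|\cdot\|$ for the $L^2(\sigma)$ norm and set $\rho^2=\|y\|^2=\beta-|m|^2$. We also set

$$b=\frac{\lambda}{1-\lambda^2},\qquad \iota=\frac12\log\frac1{1-\lambda^2},\qquad \chi=\frac{(1-\lambda^2)^2}{2(1+\lambda^2)}.$$

Call $h$ *competitive* if $\mathcal L(h)\le-D_N+O(1)$. For $\beta\ge\kappa$, all near-minimizers are competitive, by Proposition 1 and the estimate $D_N-D_{N-1}=\iota+o(1)$ of Lemma 1.

**Proposition 2** (A small mean cannot correct the temperature). *Let $h$ be competitive with $|m|\le N^{1/8}$.*

*(a) $\mathcal L(h)\ge F_N(\beta)+\gamma\|e\|^2-C|m|^2/\sqrt N$.*

*(b) Fix $\delta>0$. If also $\mathcal L(h)\le F_N(\beta)$ and $|A^\top m|^2\ge\delta N|m|^2$, and $N$ is large, then $h$ is orthogonal.*

**Proposition 3** (A large mean costs a dimension). *Let $h$ be competitive with $|m|>N^{1/8}$. Then $\mathbb E|m^\top y|=o(|m|)$ and*

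$$\mathcal L(h)\ge-D_{N-1}+\gamma\|e\|^2+\chi\frac{(\rho^2-\kappa)^2}{N}-o(1).$$

The losses in question have order $N$, so these bounds must resolve the contribution of a single coordinate. Together with Proposition 1, they determine the optimal loss.

**Theorem 1** (Optimal loss). *Uniformly over $\beta\ge\kappa$,*

$$\inf_h\mathcal L(h)=-D_N+\min\Big\{\mathrm{KL}\big(\mathrm{vMF}(\kappa)\,\|\,\mathrm{vMF}(\beta)\big),\ \iota\Big\}+o(1).$$

The first entry of the minimum is the price of the wrong temperature. The second is the mutual information of two Gaussian variables with correlation $\lambda$, which is the value of one latent factor.

### 3.3 Contrastive learning identifies all factors, or all but one

**Theorem 2** (Sharp threshold). *Fix $\gamma,\varepsilon>0$, and let Assumption 1 hold. There are $N_0$ and $\delta>0$, depending only on $\gamma$ and $\varepsilon$, such that the following holds for $N\ge N_0$.*

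*(i) If $0<\beta\le\kappa\big(1+(c_*(\lambda)-\varepsilon)/\sqrt N\big)$, the minimizers of $\mathcal L$ are exactly the orthogonal encoders.*

*(ii) If $\beta\ge\kappa\big(1+(c_*(\lambda)+\varepsilon)/\sqrt N\big)$, every orthogonal encoder has loss at least $\inf\mathcal L+\delta$. For every sequence of encoders with $\mathcal L(h)\le\inf\mathcal L+o(1)$, there are unit vectors $v$ and matrices $O\in O(N)$ such that*

$$\mathbb E\big|\sqrt\beta\,(h(z)-\mathbb Eh)-\sqrt\kappa\,O\Pi_vz\big|^2=o(1),\qquad \beta|\mathbb Eh|^2=\beta-\kappa+o(\sqrt N).\tag{2}$$

The error in (2) is summed over all coordinates, while each retained coordinate alone has variance $\kappa/N=b+o(1)$. Part (ii) places no upper bound on $\beta$. The range $\beta<\kappa$ in part (i) is the easier one and is included for completeness. Our contribution concerns $\beta\ge\kappa$.

**Corollary 1** (Exactly one factor is lost). *For the encoders in Theorem 2(ii), affine probes of $H$ with bounded slope recover each standardized latent $\sqrt N\,w^\top z$, for unit $w\perp v$, with mean squared error $o(1)$. Every probe of $H$ with Lipschitz constant $O(1)$ has mean squared error at least $1-o(1)$ for $\sqrt N\,v^\top z$.*

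**Corollary 2** (The failure is not local). *Fix $B>0$, and let $\kappa\le\beta\le\kappa+B\sqrt N$ with $N$ large. Every non-orthogonal $h$ within $L^2$ distance $1/(2\sqrt N)$ of an orthogonal encoder has $\mathcal L(h)>F_N(\beta)$.*

## 4 Relation to the Reported Experiments

Table 1 of Zimmermann et al. uses $N=10$. Its mismatched vMF experiment has $\kappa=10$ and $\beta=1$, so it tests the harmless direction of mismatch (Appx. A.3).

A much smaller error in the other direction already destroys exact recovery. Take their matched experiment, with $N=10$ and $\kappa=1$, and change $\tau$ from $1$ to $2/3$. A vMF operator has nonnegative eigenvalues, so the proof of Proposition 1 gives $\mathbb E\,\omega(z)^\top\omega(\tilde z)\ge0.97\lambda$. By (4) below, $\lambda\le0.1$ and $\ell_9(1)\le1/18$. The first three terms of the moment series give $\ell_{10}(3/2)>\log1.1177>0.111$. Hence

$$F_{10}(3/2)-\mathcal L(h_{\rm fold})>0.111-\tfrac1{18}-0.053>0.$$

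An average $R^2$ score can hide this failure. By (2), near-minimizers beyond the threshold still have an average linear $R^2$ of at least $1-(1+o(1))/N$.

## 5 Conclusion

In high dimension, the spherical identifiability theorem does not need the vMF shape of the conditional. It does need a condition on the scale: the inverse temperature may exceed the effective concentration only by the relative amount $(c_*(\lambda)+o(1))/\sqrt N$. Beyond that point, the optimum spends one embedding dimension on correcting the temperature.

The result has three limits. First, it concerns infinitely many negatives and mean cosines bounded away from $0$ and $1$. Second, the loss of a factor in (2) is asymptotic, and we do not exclude a vanishing trace of it that an arbitrarily ill-conditioned probe could read. Third, equality of the latent and embedding dimensions matters. For vMF data, one spare coordinate lets $(\sqrt{\kappa/\beta}\,z,\sqrt{1-\kappa/\beta})$ match the conditional at every $\beta\ge\kappa$.

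## References

- Amos, D. E. Computation of modified Bessel functions and their ratios. *Math. Comp.* 28, 1974.
- Atkinson, K., Han, W. *Spherical Harmonics and Approximations on the Unit Sphere.* Springer, 2012.
- Betser, R., Gofer, E., Levi, M. Y., Gilboa, G. InfoNCE induces Gaussian distribution. arXiv:2602.24012, 2026.
- Feydy, J., et al. Interpolating between optimal transport and MMD using Sinkhorn divergences. AISTATS, 2019.
- HaoChen, J. Z., Wei, C., Gaidon, A., Ma, T. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.
- Hyvärinen, A., Sasaki, H., Turner, R. Nonlinear ICA using auxiliary variables and generalized contrastive learning. AISTATS, 2019.
- Kirchhof, M., Kasneci, E., Oh, S. J. Probabilistic contrastive learning recovers the correct aleatoric uncertainty of ambiguous inputs. arXiv:2302.02865, 2023.
- Leinster, T., Meckes, M. Maximizing diversity in biology and beyond. *Entropy* 18, 2016.
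- Matthes, S., Han, Z., Shen, H. Towards a unified framework of contrastive learning for disentangled representations. arXiv:2311.04774, 2023.
- van den Oord, A., Li, Y., Vinyals, O. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
- Rusak, E., et al. InfoNCE: Identifying the gap between theory and practice. arXiv:2407.00143, 2024.
- Shi, D., et al. From Plato to Aristotle: Toward a general theory of representation hypotheses. arXiv:2610.20286, 2026.
- Wang, T., Isola, P. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. ICML, 2020.
- Zaliaduonis, J., Putzky, P., Richter, T., Gatidis, S. The loss is not enough: Sampling conditions and inductive bias in contrastive representation learning. arXiv:2606.04280, 2026.
- Zhao, R., et al. Shared Gaussianization: What Gaussian regularizers certify about contrastive learning, and what they miss. arXiv:2610.10299, 2026.
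- Zimmermann, R. S., Sharma, Y., Schneider, S., Bethge, M., Brendel, W. Contrastive learning inverts the data generating process. ICML, 2021.

## A Appendix

### A.1 Assumptions and Standard Facts

**Conventions.** Positive constants $c,C$ may change between lines. They and the error terms depend only on $\gamma$ and on the constants or error bounds in the hypotheses. The $L^2(\sigma)$ inner product is $\langle\cdot,\cdot\rangle$.

**Moments.** For uniform $z\in\mathbb S^{n-1}$ and a symmetric matrix $G$,

$$\mathbb E(z^\top Gz)^2=\frac{(\operatorname{tr}G)^2+2\|G\|_F^2}{n(n+2)}.\tag{3}$$

Hölder's inequality gives $\mathbb E|T|\ge(\mathbb ET^2)^{3/2}/(\mathbb ET^4)^{1/2}$. In particular, $\mathbb E|w^\top z|\ge|w|/\sqrt{3n}$.

**Harmonics** (Atkinson & Han, 2012). The degree-$k$ harmonics have dimension

$$d_k\le N(N+1)\cdots(N+k-1)/k!\le N^k.$$

The Funk–Hecke formula and Laplace's integral give $\lambda_k=\mathbb E(t+i\sqrt{1-t^2}\,\omega_1)^k$. Here $t=z^\top\tilde z$, and $\omega$ is independent of $t$ and uniform on $\mathbb S^{N-2}$. The base has modulus at most one, so $\lambda_k\le\mathbb Et^2+1/(N-1)$ for $k\ge2$. Since $t(1-t)\le\min(t,1-t)$, the condition $\mathbb E[t(1-t)]\ge2\gamma$ implies Assumption 1 when $N\ge1+1/\gamma$.

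**The vMF operator.** The kernel $q_s(z,z')=\exp(sz^\top z'-\ell_N(s))$ has eigenvalues

$$\alpha_k(s)=\prod_{j=0}^{k-1}R_j(s),\qquad R_j=I_{N/2+j}/I_{N/2+j-1},$$

where $I_\nu$ is the modified Bessel function and $R_0=\ell_N'$. The ratios $R_j(s)$ are positive and decrease in $j$ (Amos, 1974). The Bessel recurrence gives

$$(N+2j)R_j(s)=s\big(1-R_j(s)R_{j+1}(s)\big).\tag{4}$$

Thus $0<\alpha_k(s)\le\ell_N'(s)^k$, $\ell_N'(s)\le s/N$, and $\ell_N(s)\le s^2/(2N)$.

### A.2 Proofs for Sec. 3

#### A.2.1 The two competing costs

**Lemma 1.** *We have $\kappa=bN+O(1)$, $D_N=N\iota+O(1)$, and $D_N-D_{N-1}=\iota+o(1)$. For $n\in\{N-1,N\}$ and $s=\kappa+O(\sqrt N)$,*

$$F_n(s)=-D_n+\chi\frac{(s-\kappa)^2}N+o(1),\qquad F_n'(s)=O(N^{-1/2}),\qquad \ell_n''(s)=O(1/N).$$

*Proof.* A coordinate on $\mathbb S^{n-1}$ has density $c_n(1-u^2)^{(n-3)/2}$, where $c_n\sim\sqrt{n/(2\pi)}$. Write $s=nt/(1-t^2)$. The function $u\mapsto ut/(1-t^2)+\frac12\log(1-u^2)$ is strictly concave and has its maximum at $t$. Its second derivative there is $-(1+t^2)/(1-t^2)^2$. Laplace's method gives, uniformly for $t$ in compact subsets of $(0,1)$,

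$$\ell_n(s)=st+\tfrac n2\log(1-t^2)-\tfrac12\log(1-t^4)+o(1).$$

For the mean and variance of the tilted law, it gives

$$\ell_n'(s)=t+O(1/n),\qquad \ell_n''(s)=\frac{(1-t^2)^2+o(1)}{(1+t^2)n}.$$

Taking $t=\lambda$ yields $\kappa_n=bn+O(1)$ and $D_n=n\iota+\frac12\log(1-\lambda^4)+o(1)$. Taylor expansion at $\kappa_n$ gives the remaining claims. ∎

*Proof of Proposition 1.* We have $H(z)^\top H(z')=\beta-\kappa+\kappa\,\omega(z)^\top\omega(z')$, and $\omega(z)$ is uniform on a copy of $\mathbb S^{N-2}$. This proves the equality. Moreover,

$$\|\omega-\Pi_vz\|^2=\mathbb E(1-|\Pi_vz|)^2\le\mathbb E(v^\top z)^4\le3/N^2.\tag{5}$$

So $\omega$ has mean zero, and its harmonics of degree at least two have squared norm at most $3/N^2$. As $|\lambda_k|\le1$, we get $\langle\omega,P\omega\rangle\ge\lambda-6/N^2$. The asymptotic value follows from Lemma 1.

For smoothness, replace the radius $\sqrt{\kappa/\beta}$ by a smooth function of $(v^\top z)^2$ with values in $[0,1)$ that vanishes near $\pm v$. Adjust the coefficient of $v$ to keep unit norm. Such encoders can be chosen to converge almost everywhere to $h_{\rm fold}$, and then their losses converge by dominated convergence. ∎

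#### A.2.2 Lower bounds from the embedding distribution

The next inequality is a weighted form of the maximum-diversity bound for positive definite kernels (cf. Leinster & Meckes, 2016). It is also closely related to the duality for entropic self-transport (Feydy et al., 2019).

**Lemma 2.** *Let $k>0$ be a continuous positive definite kernel, $\mu$ a compactly supported probability measure, and $K\mu=\int k(\cdot,y)\,d\mu(y)$. Every positive $\phi$ in the reproducing kernel Hilbert space of $k$ satisfies*

$$\int\log K\mu\,d\mu\ge2\int\log\phi\,d\mu-\log\|\phi\|_k^2.$$

*Proof.* Put $u=\phi/K\mu$ and $S=\int\phi^2/K\mu\,d\mu$. Since $2u(y)u(y')\le u(y)^2+u(y')^2$, we have $\|K(u\mu)\|_k^2\le\int u^2K\mu\,d\mu=S$. Therefore $S=\langle\phi,K(u\mu)\rangle_k\le\|\phi\|_k\sqrt S$, so $S\le\|\phi\|_k^2$. Jensen's inequality gives $\int\log(\phi^2/K\mu)\,d\mu\le\log S$. ∎

Take $k(y,y')=\exp(-|y-y'|^2/2)$ and define

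$$J(\mu)=(1-\lambda)\int|y|^2\,d\mu+\int\log K\mu\,d\mu.$$

Let $\mu$ be the law of $y(z)$. Since $|H|^2=\beta$, equation (1) reads $\mathcal L(h)=\|y\|^2-\langle y,Py\rangle+\int\log K\mu\,d\mu$. Assumption 1 therefore gives

$$\mathcal L(h)\ge J(\mu)+\gamma\|e\|^2.\tag{6}$$

**Lemma 3.** *Let $\mu$ be any compactly supported probability measure on $\mathbb R^N$, not necessarily centered, and let $\Sigma=\int yy^\top d\mu$.*

*(a) $J(\mu)\ge-D_N+\frac\gamma2\|\Sigma-b\,\mathrm{Id}\|_F-C$.*

*(b) Let $V$ be a subspace of dimension $n\ge2$, let $r(y)$ be the length of the projection of $y$ onto $V$, and let $r_0=\int r\,d\mu$. Then*

$$J(\mu)\ge F_n(r_0^2)-\lambda\Big(\int\operatorname{dist}(y,V)^2d\mu+\operatorname{Var}_\mu r\Big).$$

*Proof.* Let $\nu$ be a probability measure with $\int\exp(|w|^2/2)\,d\nu<\infty$. Apply Lemma 2 to $\phi=\int k(\cdot,w)\exp(|w|^2/2)\,d\nu(w)$. This gives

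$$J(\mu)\ge\int\Big(-\lambda|y|^2+2\log\int\exp(y^\top w)\,d\nu(w)\Big)d\mu(y)-\log\iint\exp(w^\top w')\,d\nu\,d\nu.\tag{7}$$

(a) Let $s_i$ be the eigenvalues of $\Sigma$. Choose $\nu$ centered Gaussian with the same eigenvectors and with variances $\lambda+\delta_i$, where $|\delta|\le\gamma/2$. Then (7) becomes

$$J(\mu)\ge\sum_i\Big(\delta_is_i+\tfrac12\log\big(1-(\lambda+\delta_i)^2\big)\Big)\ge-N\iota+\sum_i\delta_i(s_i-b)-C.$$

Maximize over $\delta$ and use Lemma 1.

(b) Choose $\nu$ uniform on the sphere of radius $r_0$ in $V$. The right side of (7) is

$$-\lambda\int|y|^2d\mu+2\int\ell_n(r_0r)\,d\mu-\ell_n(r_0^2).$$

By convexity, $\int\ell_n(r_0r)\,d\mu\ge\ell_n(r_0^2)$. Finally, $\int|y|^2d\mu=r_0^2+\operatorname{Var}_\mu r+\int\operatorname{dist}(y,V)^2d\mu$. ∎

For an encoder, $\Sigma=AA^\top/N+\mathbb Eee^\top$ and $\|\mathbb Eee^\top\|_F\le\|e\|^2$. Also, $AA^\top$ and $A^\top A$ have the same spectrum. By (6) and Lemma 3(a), every competitive encoder thus satisfies

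$$\|e\|+\|\Sigma-b\,\mathrm{Id}\|_F+\|A^\top A/N-b\,\mathrm{Id}\|_F\le C.$$

Taking traces and using (3), we obtain

$$\|\Sigma\|_{\rm op}\le C,\qquad\|A\|_{\rm op}\le C\sqrt N,\qquad\operatorname{Var}|Az|^2\le C,\qquad\rho^2=\kappa+O(\sqrt N).\tag{8}$$

#### A.2.3 A mean flattens the embedding

Put $X(z)=m^\top y(z)$. The normalization $|H|^2=\beta$ says that

$$|y|^2=\rho^2-2X.\tag{9}$$

The main estimate shows that the loss penalizes fluctuations of $X$, however large $m$ is.

**Lemma 4.** *Let $h$ be competitive, $s=\kappa+O(\sqrt N)$, and $a=\ell_N'(s)$. Let $Q$ be the operator with kernel $q_s$. If $|\psi|\le\theta\le\frac12$, then*

$$\mathcal L(h)\ge F_N(s)+(a-\lambda)(\rho^2-s)+(1-a)\langle\psi,(\mathrm{Id}-Q^2)X\rangle-\|e\|^2-\theta^2-C\theta(\|e\|+1).$$

*If $\psi$ is odd, the last term can be replaced by $-C\theta\|e\|$.*

*Proof.* Put $w(z,z')=\psi(z')-Q\psi(z)$. Then $\pi_z=q_s(z,\cdot)(1+w(z,\cdot))\,\sigma$ is a probability measure. Write $\mathbb E_q$ for expectation under the joint density $q_s$.

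The conditional mean of $\log q_s$, given either argument, is the constant $sa-\ell_N(s)$. Hence $\mathbb E_q[w\log q_s]=0$. Also, $(1+w)\log(1+w)\le w+w^2$ and $\mathbb E_qw^2\le\theta^2$. It follows that

$$\mathbb E_z\mathrm{KL}(\pi_z\|\sigma)\le sa-\ell_N(s)+\theta^2.$$

Apply the Gibbs inequality $\log\int\exp(\phi)\,d\sigma\ge\int\phi\,d\pi_z-\mathrm{KL}(\pi_z\|\sigma)$ in (1). By the symmetry of $q_s$,

$$\mathcal L(h)\ge\langle H,(Q-P)H\rangle-sa+\ell_N(s)-\theta^2+\langle H^\top QH,(\mathrm{Id}-Q)\psi\rangle.\tag{10}$$

As $Q$ is positive semidefinite, the first term is at least $(a-\lambda)\rho^2-\|e\|^2$.

It remains to expand the function $H^\top QH$. Put $Y(z)=(Az)^\top e(z)$. Then $(Az)^\top Qe=aQY+E_1$, where

$$E_1(z)=\mathbb E_q\big[(z-az')^\top A^\top e(z')\mid z\big].$$

Given $z'$, the vector $z$ has mean $az'$. Its covariance has eigenvalue $\ell_N''(s)$ along $z'$, and its other eigenvalues are at most $1/(N-1)$. Jensen's inequality and (8) give

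$$\|E_1\|^2\le(C/N)\|A\|_{\rm op}^2\|e\|^2\le C\|e\|^2.$$

Direct expansion now yields

$$H^\top QH=|m|^2+(\mathrm{Id}+Q)X+a|Az|^2+a(\mathrm{Id}+Q)Y+E_1+e^\top Qe.$$

By (9), $Y=\frac12(\rho^2-|Az|^2-|e|^2)-X$. Substituting,

$$H^\top QH=\text{const}+(1-a)(\mathrm{Id}+Q)X+\tfrac a2(\mathrm{Id}-Q)|Az|^2+E_2,$$

with $\mathbb E|E_2|\le C\|e\|+2\|e\|^2\le C\|e\|$.

Insert this into (10). The constant contributes zero. By (8), the term with $|Az|^2$ contributes at most $C\theta$ in absolute value. That term is even in $z$, so it contributes zero if $\psi$ is odd. ∎

**Lemma 5.** *Every competitive encoder satisfies $\mathbb E|X|\le C\log N$.*

*Proof.* Apply Lemma 4 with $s=\kappa$ and $\psi=\frac12\operatorname{sign}((\mathrm{Id}-Q^2)X)$. Here $a=\lambda$ and $F_N(s)=-D_N$, so $\mathbb E|(\mathrm{Id}-Q^2)X|\le C$.

Choose an even $j=O(\log N)$ with $N\lambda^{2j}\le1/5$. The symmetric kernel $q^{(j)}$ of $Q^j$ satisfies

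$$\|q^{(j)}(z,\cdot)-1\|^2=\sum_{k\ge1}d_k\alpha_k(\kappa)^{2j}\le\sum_{k\ge1}5^{-k}=\tfrac14.$$

Since $\mathbb EX=0$, it follows that $\mathbb E|Q^jX|\le\frac12\mathbb E|X|$. As $Q$ contracts $L^1$, telescoping gives

$$\tfrac12\mathbb E|X|\le\mathbb E|X-Q^jX|\le\tfrac j2\,\mathbb E|(\mathrm{Id}-Q^2)X|\le C\log N.\qquad∎$$

#### A.2.4 Small and large means

We will use the following observation twice. If $m=0$ and $e=0$, then $|Az|^2=\beta$ on the sphere, so $h$ is orthogonal.

*Proof of Proposition 2.* (a) By (8), $\beta=\rho^2+|m|^2=\kappa+O(\sqrt N)$. Thus $F_N'(\beta)=O(N^{-1/2})$. By (8) and (9),

$$\operatorname{Var}|y|\le\mathbb E(|y|-\rho)^2\le4\,\mathbb EX^2/\rho^2\le C|m|^2/N.\tag{11}$$

Apply Lemma 3(b) with $V=\mathbb R^N$. Here $r_0^2=\beta-|m|^2-\operatorname{Var}|y|$, so convexity gives $F_N(r_0^2)\ge F_N(\beta)-C|m|^2/\sqrt N$. The claim follows from (6) and (11).

(b) Part (a) gives $\|e\|\le C|m|N^{-1/4}=o(1)$. Suppose that $m\ne0$. Apply Lemma 4 with

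$$s=\beta,\qquad\theta=|m|N^{-1/4},\qquad\psi(z)=\theta\operatorname{sign}(m^\top Az).$$

The function $\psi$ is odd, and $\theta\le\frac12$ for large $N$. Moreover,

$$\langle\psi,(\mathrm{Id}-Q^2)X\rangle\ge\theta\Big((1-a^2)\frac{|A^\top m|}{\sqrt{3N}}-|m|\,\|e\|\Big)\ge c\,\theta|m|.$$

Each of $(a-\lambda)(\rho^2-\beta)$, $\|e\|^2$, $\theta^2$ and $\theta\|e\|$ is $O(|m|^2N^{-1/2})$. Therefore

$$\mathcal L(h)-F_N(\beta)\ge|m|^2\big(cN^{-1/4}-CN^{-1/2}\big)>0,$$

a contradiction. Hence $m=0$, and then $e=0$. ∎

*Proof of Proposition 3.* Put $V=m^\perp$ and $\xi=X/|m|$, and let $r$ be as in Lemma 3(b). Lemma 5 gives $\mathbb E|\xi|\le CN^{-1/8}\log N=o(1)$, which is the first claim.

By (9), $r^2=\rho^2-2X-\xi^2$. Since $\mathbb E\xi^2\le C$,

$$\mathbb E|r-\rho|\le\frac{2\mathbb E|X|+\mathbb E\xi^2}{\rho}=o(1).$$

Thus $\eta:=|\xi|+|r-\rho|$ has mean $o(1)$, and $p:=\mathbb P(\eta>1)=o(1)$. Let $\mu_0$ and $\mu_1$ be the laws of $y$ conditioned on $\eta\le1$ and on $\eta>1$. If $p=0$, omit the terms with $\mu_1$. The bounds $K\mu\ge(1-p)K\mu_0$ and $K\mu\ge pK\mu_1$ give

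$$J(\mu)\ge(1-p)J(\mu_0)+pJ(\mu_1)+(1-p)\log(1-p)+p\log p.\tag{12}$$

By Lemmas 1 and 3(a), $J(\mu_1)\ge-D_{N-1}-C$.

Under $\mu_0$ we have $\xi^2+(r-\rho)^2\le\eta$. Hence the error term in Lemma 3(b) is $o(1)$, and $r_0=\rho+o(1)$. In particular, $r_0^2=\rho^2+o(\sqrt N)$. Lemma 1 and (8) now give

$$J(\mu_0)\ge-D_{N-1}+\chi(\rho^2-\kappa)^2/N-o(1).$$

The middle term is $O(1)$. Substituting both bounds into (12) and using (6) proves the claim. ∎

*Proof of Theorem 1.* Orthogonal encoders and Proposition 1 give $\inf\mathcal L\le\min\{F_N(\beta),-D_{N-1}\}+o(1)$. Near-minimizers are therefore competitive, and Propositions 2(a) and 3 give the matching lower bound. Finally, $F_N(\beta)+D_N=F_N(\beta)-F_N(\kappa)$ is the stated KL divergence, and $D_N-D_{N-1}=\iota+o(1)$. ∎

#### A.2.5 The critical temperature

For $\beta=\kappa(1+x/\sqrt N)$ with $x$ bounded, Lemma 1 gives

$$F_N(\beta)+D_{N-1}=\chi b^2x^2-\iota+o(1)=\chi b^2\big(x^2-c_*(\lambda)^2\big)+o(1).$$

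Since $F_N$ increases on $[\kappa,\infty)$, there is $\delta=\delta(\gamma,\varepsilon)>0$ such that, for large $N$,

$$F_N(\beta)\le-D_{N-1}-2\delta\ \text{ in case (i) with }\beta\ge\kappa,\qquad F_N(\beta)\ge-D_{N-1}+2\delta\ \text{ in case (ii).}\tag{13}$$

*Proof of Theorem 2(i).* The range $\beta<\kappa$ is treated in Appx. A.3. Let $\beta\ge\kappa$, and suppose that $\mathcal L(h)\le F_N(\beta)$. We show that $h$ is orthogonal.

By (13), $h$ is competitive, and Proposition 3 excludes $|m|>N^{1/8}$. Proposition 2(a) then gives $\|e\|=o(1)$. If $m=0$, Proposition 2(b) applies at once.

Otherwise put $u=m/|m|$, $\xi=u^\top y$ and $V=u^\perp$. We have $|r-\rho|\le|\xi|+\big||y|-\rho\big|$, so (11) gives $\operatorname{Var}r\le2\mathbb E\xi^2+o(1)$. By (6), (13) and Lemma 3(b),

$$-D_{N-1}-2\delta\ge\mathcal L(h)\ge-D_{N-1}-3\,\mathbb E\xi^2-o(1).$$

Since $\mathbb E\xi^2=|A^\top u|^2/N+\|u^\top e\|^2$, we obtain $|A^\top u|^2\ge\delta N/2$ for large $N$. Proposition 2(b) again shows that $h$ is orthogonal. ∎

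*Proof of Theorem 2(ii).* The loss gap follows from (13) and Proposition 1. Now let $\mathcal L(h)\le\inf\mathcal L+o(1)$, so that $\mathcal L(h)\le-D_{N-1}+o(1)$.

*Step 1: one latent direction disappears.* Proposition 2(a) and (13) exclude $|m|\le N^{1/8}$. With $u=m/|m|$, Proposition 3 gives

$$\|e\|=o(1),\qquad\rho^2=\kappa+o(\sqrt N),\qquad\mathbb E|u^\top y|=o(1).$$

The middle estimate is the second claim in (2). The other two imply $|A^\top u|/\sqrt{3N}\le\mathbb E|u^\top Az|=o(1)$. Since $A$ is square, some unit vector $v$ has $|Av|=o(\sqrt N)$. Define $\omega$ using this $v$. By (5) and (8),

$$y=A\omega+\bar e,\qquad\bar e=e+(v^\top z)Av+A(\Pi_vz-\omega),\qquad\|\bar e\|=o(1).\tag{14}$$

*Step 2: the model conditional is asymptotically vMF on the remaining directions.* Put $n=N-1$ and

$$q_\perp(z,z')=\exp\big(\kappa_n\,\omega(z)^\top\omega(z')-\ell_n(\kappa_n)\big).$$

Its operator $Q_\perp$ is a self-adjoint Markov operator with $Q_\perp\omega=\lambda\omega$. Hence

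$$\langle H,(P-Q_\perp)H\rangle=\langle e,(P-\lambda)e\rangle-\langle\bar e,(Q_\perp-\lambda)\bar e\rangle=o(1).$$

Let $q_h(z,\cdot)$ be the probability density proportional to $\exp(H(z)^\top H(\cdot))$, and set $W=\log(q_\perp/q_h)$. Under the joint density $q_\perp$,

$$0\le\mathbb E_\perp W=D_n+\mathcal L(h)+\langle H,(P-Q_\perp)H\rangle\le o(1).$$

The negative part of $W$ has mean at most $\iint(q_h-q_\perp)_+\,d\sigma\,d\sigma$, which is $o(1)$ by Pinsker's inequality. Thus $\mathbb E_\perp|W|=o(1)$.

*Step 3: the remaining directions are embedded isometrically.* Under $q_\perp$, the inner product $\omega(z)^\top\omega(z')$ has mean $\lambda$ and variance $O(1/N)$. It therefore lies in $[0,1-\gamma/2]$ with probability $1-o(1)$. Let $t$ have its law conditioned on this event.

Independently, draw a uniformly random orthonormal triple $p_0,p_1,p_2$ in $v^\perp$ and two independent copies $\zeta,\zeta'$ of $v^\top z$. Define

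$$z_\pm=\zeta v+\sqrt{1-\zeta^2}\,\big(\sqrt t\,p_0\pm\sqrt{1-t}\,p_1\big),\qquad z'_\pm=\zeta'v+\sqrt{1-\zeta'^2}\,\big(\sqrt t\,p_0\pm\sqrt{1-t}\,p_2\big).$$

Each point is uniform. By rotation invariance in $v^\perp$, each of the four pairs $(z_\pm,z'_\pm)$ has the law $q_\perp$ conditioned on the event above. So $W$ is $o(1)$ in $L^1$ on each pair.

Take the alternating sum of these four values of $W$. The normalizing constants and the terms $\kappa_nt$ cancel. By (14), what remains is

$$\mathbb E\Big|\big(2\sqrt{1-t}\,Ap_1+\Delta\big)^\top\big(2\sqrt{1-t}\,Ap_2+\Delta'\big)\Big|=o(1),$$

where $\Delta=\bar e(z_+)-\bar e(z_-)$ and $\Delta'=\bar e(z'_+)-\bar e(z'_-)$ are $o(1)$ in $L^2$.

Given $(t,\zeta,p_0,p_1)$, the vector $\Delta$ is fixed and $p_2$ is a uniform unit vector in a subspace of dimension $n-2$. Therefore

$$\mathbb E(\Delta^\top Ap_2)^2\le\|A\|_{\rm op}^2\,\mathbb E|\Delta|^2/(n-2)=o(1).$$

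The other cross term is bounded in the same way. As $1-t\ge\gamma/2$, the variable $T=p_1^\top A^\top Ap_2$ has $\mathbb E|T|=o(1)$.

Write the compression of $A^\top A$ to $v^\perp$ as $G=s_0\mathrm{Id}+G_0$, with $\operatorname{tr}G_0=0$. Then $T=p_1^\top G_0p_2$. Conditioning on $p_1$ and using (3) gives

$$\mathbb ET^2=\frac{\|G_0\|_F^2}{(n-1)(n+2)},\qquad\mathbb ET^4\le\frac{9\|G_0\|_F^4}{n^2(n-1)^2}.$$

Hölder's inequality yields $\mathbb E|T|\ge c\|G_0\|_F/N$, so $\|G_0\|_F=o(N)$. Also,

$$\sqrt{s_0}=\|A\omega\|=\rho+o(1)=\sqrt\kappa+o(1).$$

By polar decomposition, there is $O\in O(N)$ with $A=OG^{1/2}$ on $v^\perp$. Consequently,

$$\|A\omega-\sqrt{s_0}\,O\omega\|^2=\frac{\|G^{1/2}-\sqrt{s_0}\,\mathrm{Id}\|_F^2}{n}\le\frac{\|G_0\|_F^2}{ns_0}=o(1).$$

Together with (5) and (14), this gives $\|y-\sqrt\kappa\,O\Pi_vz\|=o(1)$. ∎

*Proof of Corollary 1.* For $w\perp v$, use the probe $\sqrt{N/\kappa}\,(Ow)^\top(H-m)$ and apply (2). If $\phi$ has Lipschitz constant $O(1)$, then $\phi(H)$ is within $o(1)$ in $L^2$ of $\phi(m+\sqrt\kappa\,O\Pi_vz)$. This function is even in $v^\top z$. It is therefore orthogonal to $\sqrt N\,v^\top z$, which has norm one. ∎

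*Proof of Corollary 2.* Suppose that $\|h-Oz\|\le1/(2\sqrt N)$ and $\mathcal L(h)\le F_N(\beta)$. By Lemma 1, $h$ is competitive. Projecting onto harmonics of degrees zero and one gives $|m|=O(1)$ and $\|A-\sqrt\beta\,O\|_F\le\sqrt\beta/2$. Thus $|A^\top m|\ge\sqrt\beta\,|m|/2$, and Proposition 2(b) shows that $h$ is orthogonal. ∎

### A.3 Effects of the Uniformity Loss at High Temperature

It remains to prove Theorem 2(i) for $\beta<\kappa$. This argument holds for every $N\ge3$. Put $a=\ell_N'(\beta)<\lambda$, and choose a unit vector $u$ with $\mathbb Eh=|\mathbb Eh|\,u$.

We apply Lemma 2 to the law of $h$, with $k=q_\beta$ and $\phi(x)=\exp(t\,u^\top x)$ for $t\ge0$. Expansion in harmonics gives

$$\|\phi\|_k^2=\exp\big(2\ell_N(t)\big)\sum_{i\ge0}d_i\,\frac{\alpha_i(t)^2}{\alpha_i(\beta)}.$$

By (4) and the monotonicity of $R_j$ in $j$,

$$R_j(t)\le\frac t{N+2j},\qquad(N+2j)R_j(\beta)\ge Na\ge\beta(1-a^2).$$

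With the bound on $d_i$ from Appx. A.1, the $i$th summand is at most $(t^2/(Na))^i/i!$. Hence $\log\|\phi\|_k^2\le t^2(1+a)/(Na)$. By Lemma 2, the second term of (1) is at least

$$\ell_N(\beta)+\max_{t\ge0}\Big(2t|\mathbb Eh|-\frac{t^2(1+a)}{Na}\Big)=\ell_N(\beta)+\frac{Na}{1+a}|\mathbb Eh|^2\ge\ell_N(\beta)+(1-a)|m|^2.$$

The first term of (1) is at least $-|m|^2-\lambda\rho^2+\gamma\|e\|^2$. Adding the two bounds gives

$$\mathcal L(h)\ge F_N(\beta)+(\lambda-a)|m|^2+\gamma\|e\|^2.$$

So $\mathcal L(h)\le F_N(\beta)$ forces $m=0$ and $e=0$, and $h$ is orthogonal. ∎
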